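# On the Exact Expressive Power of GNN Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order derivative GNNs ($k$-HOD-GNNs) process the derivatives of a message passing network with respect to the features of $k$ nodes. Eitan et al. proved that these models approximate $k$-OSAN subgraph GNNs on finite sets of graphs, using derivatives of unspecified order, and therefore count homomorphisms from $k$-apex forests. We determine their expressive power exactly. For every $k$ and every derivative order $m$, we give an explicit class $\mathcal F_{k,m}$ such that a pattern can be counted if and only if it belongs to this class. The architecture is equivalent to the folklore $k$-WL test for $m<k$, gains power at every order $m\ge k$, and stays strictly below folklore $(k+1)$-WL. We also replace approximation of $k$-OSAN by exact simulation and find its cost. Order $2^n$ suffices on $n$-node graphs, and order $2^{\Omega(n)}$ is necessary, even at bounded degree.

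## 1 Introduction

Message Passing Neural Networks (MPNNs) separate no more graphs than the 1-WL test [20, 23]. Two standard remedies are to compute on tuples of nodes [18] and to run an MPNN on marked copies of the input [22]. Both can be described by the patterns whose homomorphisms they count: graphs of bounded treewidth for the first [3, 4], and apex forests for the second [24].

Eitan et al. [5] introduced a third remedy. Their $k$-HOD-GNN differentiates a base MPNN with respect to the features of $k$ nodes and learns from the resulting tensor. Their main theorem states that, with an analytic activation, it approximates any $k$-OSAN model on a finite set of graphs. Consequently it counts $k$-apex forests and separates some graphs that the folklore $k$-WL test ($k$-FWL) does not. The proof truncates a Taylor series. It gives no bound on the derivative order and does not say what else the architecture can compute.

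**Our approach.** We show that a derivative of order $m$ carries the same information as the homomorphism counts of rooted trees with $m$ pinned nodes. The derivative encoder glues these trees along a tree decomposition of width $k$. This identifies a class of countable patterns, and a duality argument shows that no other pattern can be counted. The same description lets us construct graphs on which the required number of pins triples whenever a constant number of nodes is added.

**Our contributions.** (1) We characterize the distinguishing and counting power of $k$-HOD-GNN at every derivative order. (2) We simulate $k$-OSAN exactly, with any smooth non-polynomial activation and an explicit order. (3) We prove that exponential order is unavoidable. (4) We obtain an infinite strict hierarchy between $k$-FWL and $(k+1)$-FWL, and show that $k$-HOD-GNN is strictly stronger than $k$-OSAN.

## 2 Preliminaries and Previous Work

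**Notation.** Input graphs $G=(A,X)$ are finite, simple and nonempty, with node set $V$ and features $X_v\in\mathbb R^d$. *Plain* graphs have one fixed feature at every node. We write $\hom(F,G)$ for the number of homomorphisms $F\to G$. For a vertex set $C$, $N(C)$ is its set of outside neighbors and $\delta(C)$ is its set of outgoing edges. The edges at a vertex $x$ form the set $E(x)$. Throughout, $k,m\ge1$.

**MPNNs and GNN expressivity.** An MPNN of depth $T$ starts from $h^{(0)}=X$ and computes
$$h^{(t)}_v=\mathsf{MLP}^{(t)}\Big(h^{(t-1)}_v,\sum_{w\in N(v)}h^{(t-1)}_w\Big),\qquad h^{\rm out}=\mathsf{MLP}\Big(\sum_v h_v^{(T)}\Big).\tag{1}$$
In MPNNs that are not differentiated, we allow arbitrary update maps and multiset aggregators. Two plain graphs are $k$-FWL-equivalent if and only if they have equal homomorphism counts from all graphs of treewidth at most $k$ [3, 4].

**Subgraph GNNs.** We use $k$-OSAN [22] as formulated in [5]. For $\mathbf u\in V^k$, let $e^{\mathbf u}_{v,j}=1[v=u_j]$. Given MPNNs $\mathcal M$ and $\mathcal T$, the model computes
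$$H[v,\mathbf u]=\mathcal M(A,X\oplus e^{\mathbf u})_v,\quad h_v^{\rm sub}=\mathrm{AGG}\{\!\{H[v,\mathbf u]:\mathbf u\in V^k\}\!\},\quad \Psi(G)=\mathcal T(A,h^{\rm sub}).$$
Subgraph GNNs with $k$ marks count $k$-apex forests, the graphs that become forests after at most $k$ vertex deletions [24].

**Derivatives of MPNNs.** The closest result is Theorem 4.1 of [5], described above. The closest exact characterization is that of spectral invariant GNNs by parallel trees [6]. Appendix A credits the techniques we use.

## 3 Method

We first explain how derivatives give rise to patterns. We then fix the architecture and define the class that describes it.

### 3.1 Motivation

Let $y$ be an input channel, and consider $h_v=\sum_{w\in N(v)}(Ay)_w(A^2y)_w$. Then
$$\frac12\frac{\partial^2h_v}{\partial y_u^2}=\sum_{w,w'}A_{vw}A_{wu}A_{ww'}A_{w'u}.$$
The summation variables form a tree, here the edge $ww'$. Each differentiation attaches this tree to $u$ by one edge, and a single further edge attaches it to $v$. This suggests that order $m$ yields trees with $m+1$ outgoing edges, all but one of which end at differentiated nodes.

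### 3.2 The $(k,m)$-HOD-GNN architecture

Fix a non-polynomial $C^\infty$ activation, such as SiLU, tanh or softplus. As in the proofs of [5], the input may be padded with constant channels.

**Steps 1 & 2.** Run a base MPNN of the form (1). For $\mathbf u\in V^k$, add a variable vector $y_j$ to the features of $u_j$, for $j=1,\dots,k$. Set
$$D[v,\mathbf u]=\big(\partial_y^\alpha h^{(T)}_v\big|_{y=0}\big)_{0\le|\alpha|\le m},\qquad D^{\rm out}[\mathbf u]=\big(\partial_y^\alpha h^{\rm out}\big|_{y=0}\big)_{0\le|\alpha|\le m}.$$

**Step 3.** Form $h^{\rm der}_v=h^{(T)}_v\oplus U^{\rm out}(D^{\rm out})_v\oplus U^{\rm node}(D)_v$, where $U^{\rm out}$ is a $k$-IGN and $U^{\rm node}$ is a $(k+1)$-IGN. An $r$-IGN [18] alternates pointwise activations with equivariant affine maps between tensors having at most $r$ node indices.

**Step 4.** Output $\Phi(G)=\mathcal T(A,h^{\rm der})$ for a downstream MPNN $\mathcal T$.

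This is the architecture of [5] with the *total* derivative order $m$ made explicit. The value $m=\infty$ allows every finite order. We write $G\equiv_{k,m}G'$ if all such models agree on $G$ and $G'$.

### 3.3 Patterns via twigs

For $S\subseteq V(F)$, the *torso* of $S$ is the graph on $S$ in which two vertices are adjacent if $F$ has a path between them with no inner vertex in $S$.

**Definition 3.1.** A set $C\subseteq V(F)$ is a *$(k,m)$-twig* if

1. $F[C]$ is a tree;
2. $|\delta(C)|\le m+1$;
3. some set of at most $k$ vertices contains the outer ends of all but at most one edge of $\delta(C)$.

A *core* of $F$ is a set $S$ whose torso has treewidth at most $k$ and for which every component of $F-S$ is a twig. The class $\mathcal F_{k,m}$ consists of the graphs that have a core, and $\mathcal F_{k,\infty}=\bigcup_m\mathcal F_{k,m}$.

Taking $S=V(F)$ shows that $\mathcal F_{k,1}$ contains every graph of treewidth at most $k$. Taking $S$ to be the apex set shows that $\mathcal F_{k,\infty}$ contains every $k$-apex forest.

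## 4 Theoretical Analysis

Appendix B contains formal versions and full proofs of the following results.

**Expressive power.** Our first theorem turns the sufficient condition of [5] into a characterization at each order.

**Theorem 4.1 (informal).** *A $(k,m)$-HOD-GNN can separate two plain graphs if and only if some pattern in $\mathcal F_{k,m}$ has different homomorphism counts in them. It can count homomorphisms from $F$ if and only if $F\in\mathcal F_{k,m}$.*

**Derivative order.** We next strengthen the simulation of subgraph GNNs.

**Theorem 4.2 (informal).** *On any finite set of graphs with at most $n$ nodes and maximum degree $\Delta$, order $\min\{2^n,\Delta^T\}$ suffices to reproduce a depth-$T$ $k$-OSAN exactly. For sum aggregation and finitely many feature values, one model of order $\Delta^T$ works for graphs of every size.*

Both exponential dependencies are necessary.

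**Theorem 4.3 (informal).** *For every fixed $k$ there are arbitrarily large pairs of $n$-node graphs of bounded degree that a $k$-OSAN of depth $O(n)$ separates, but that a $k$-HOD-GNN separates only with order at least $3^{n/48-O_k(1)}$.*

The lower bound holds for every width, depth and number of padding channels, and for the full IGN encoders. The order needed to match $k$-OSAN is therefore $2^{\Theta(n)}$.

**Position in the WL hierarchy.**

**Corollary 4.4.** *On plain graphs, the following hold for every $k$.*

*(a) For $1\le m<k$, $(k,m)$-HOD-GNN has exactly the distinguishing power of $k$-FWL.*

*(b) Order $k$ is strictly stronger than $k$-FWL, and order $m$ is strictly stronger than order $m-1$ for every $m>k$.*

*(c) Order $k+1$ separates a pair that neither $k$-FWL nor any $k$-OSAN separates.*

*(d) $(k,\infty)$-HOD-GNN is strictly weaker than $(k+1)$-FWL.*

## 5 Conclusion

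The power of $k$-HOD-GNN is described by graphs of treewidth $k$ with attached twigs, and the derivative order bounds the number of attachment edges. With unbounded order, the architecture is strictly stronger than $k$-OSAN. With subexponential order, it misses pairs that $k$-OSAN separates.

**Limitations and Future Work.** The best base in the bound $2^{\Theta(n)}$ lies between $3^{1/48}$ and $2$, and we do not determine it. Theorem 4.1 concerns plain graphs. Our constructions show that suitable weights exist, but say nothing about minimal width or training.

## References

[1] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[2] A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.

[3] H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

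[4] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.

[5] Y. Eitan, M. Eliasof, Y. Gelberg, F. Frasca, G. Bar-Shalom, H. Maron. On the expressive power of GNN derivatives. arXiv:2510.02565, 2025; *ICLR*, 2026.

[6] J. Gai, Y. Du, B. Zhang, H. Maron, L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.

[7] F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.

[8] M. Grohe. Equivalence in finite-variable logics is complete for polynomial time. *Combinatorica*, 1999.

[9] M. Grohe, G. Rattan, T. Seppelt. Homomorphism tensors and linear equations. *ICALP*, 2022.

[10] T. Korhonen, D. Lokshtanov. An improved parameterized algorithm for treewidth. *STOC*, 2023.

[11] M. Lichter, H. Vinall-Smeeth. An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability. arXiv:2611.03579, 2026.

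[12] D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011, 2023.

[13] D. Neuen, T. Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. arXiv:2601.18602, 2026.

[14] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

[15] T. Seppelt. An algorithmic meta theorem for homomorphism indistinguishability. arXiv:2402.08989, 2024.

[16] P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B*, 1993.

[17] L. Lyaudet, F. Mazoit, S. Thomassé. Partitions versus sets: a case of duality. *European J. Combin.*, 2010.

[18] H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. *ICLR*, 2019.

[19] F. Mazoit. A simple proof of the tree-width duality theorem. arXiv:1309.2266, 2013.

[20] C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.

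[21] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.

[22] C. Qian, G. Rattan, F. Geerts, C. Morris, M. Niepert. Ordered subgraph aggregation networks. *NeurIPS*, 2022.

[23] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[24] B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. *ICLR*, 2024.

## A Previous Work

**Homomorphism expressivity.** Describing an architecture by its countable patterns follows [24], and describing IGNs by tensor expressions follows [7]. In Roberson's terminology [14], Theorem 4.1 shows that every $\mathcal F_{k,m}$ is homomorphism distinguishing closed. Neuen proved this for bounded treewidth [12], and [13] treats further classes. The non-strict bound in Corollary 4.4(d) is routine, and we recall a corresponding $(k+2)$-IGN bound in the conference version of [5]. Our contribution in (d) is strictness.

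**Parity constructions and duality.** Our graph pairs generalize those of Cai, Fürer and Immerman [1], in the form used in [14]. Moving a parity twist along a robber strategy is the method of [2, 12]. Lemma B.8 adapts Mazoit's proof [19] of treewidth duality [16, 17], using torsos as in [10]. The additional ingredient is Lemma B.5, which measures how many pins a tree needs to detect the twist.

**Witness size.** Dimension arguments bound the size of distinguishing patterns in [9, 15], and Lemma B.10(ii) is of this kind. One-way gadgets appear in [8]. Exponential lower bounds on the size of distinguishing patterns of bounded treewidth appear in [11]. Size bounds do not by themselves bound the derivative order, since $\mathcal F_{k,1}$ contains arbitrarily large patterns.

## B Extended Theoretical Analysis

### B.1 Definitions

**Interpolation.** We use two standard facts.

**(I1)** A unital algebra of real functions on a finite set is closed under applying arbitrary maps pointwise to finitely many of its elements. This is polynomial interpolation.

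**(I2)** Given a smooth map, a finite set of points and an integer $r\ge0$, some MLP has the same derivatives of orders $0,\dots,r$ at those points. Indeed, for a smooth non-polynomial activation, networks with one hidden layer form a linear space that is dense in $C^r$ on compact sets [21, Theorem 4.1]. Its image under finitely many derivative evaluations is a dense subspace of a finite-dimensional space, hence the whole space.

**Marked trees.** A *marked tree* $R$ is a rooted tree with a polynomial $g_a:\mathbb R^d\to\mathbb R$ at each node $a$, together with a list of marks $(a,j)\in V(R)\times[k]$. Define
$$f_R(G;v,\mathbf u)=\sum_\varphi\prod_a g_a(X_{\varphi(a)}),$$
where $\varphi:R\to G$ ranges over the homomorphisms that send the root to $v$ and satisfy $\varphi(a)=u_j$ for every mark $(a,j)$. On plain graphs we take all $g_a=1$.

Let $W_r$ be the span of the functions $f_R$ with at most $r$ marks. Put $(Af)(v,\mathbf u)=\sum_{w\in N(v)}f(w,\mathbf u)$. Identifying two roots and adding a new root give, respectively,
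$$W_rW_{r'}\subseteq W_{r+r'},\qquad AW_r\subseteq W_r.\tag{2}$$

**The algebra $\mathcal A$.** For finite $m$, let $\mathcal A$ be the smallest vector space of functions $t(G;v_0,\dots,v_k)$ on plain graphs that contains $W_m$ and is closed under products, permutations of the variables, and summation over one variable. It contains $1$, $1[v_i=v_j]$ and $A_{v_iv_j}$. It is also closed under substituting $v_j$ for $v_i$, which yields $\sum_{v_i}1[v_i=v_j]\,t$.

**Parity networks.** A *network* is a connected graph $F$ of minimum degree at least two, each of whose vertices is declared a *parity* or an *equality* vertex. Let $z$ be a parity vertex or the symbol $0$. The plain graph $G_z$ has as nodes the pairs $(x,s)$ with $x\in V(F)$ and $s\in\mathbb F_2^{E(x)}$ such that

- $s$ is constant, if $x$ is an equality vertex;
- $\sum_e s(e)=1[x=z]$, if $x$ is a parity vertex.

We say that $(x,s)$ lies *over* $x$. Nodes $(x,s)$ and $(y,s')$ are adjacent when $xy\in E(F)$ and $s(xy)=s'(xy)$.

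A *lift* of a homomorphism $\varphi:P\to F$ is a homomorphism $P\to G_z$ that projects to $\varphi$. The lifts to $G_0$ solve a homogeneous linear system, and the lifts to $G_z$ solve an affine system with the same linear part. Hence
$$\hom(P,G_0)\ge\hom(P,G_z),\ \text{strictly if some }\varphi:P\to F\text{ has no lift to }G_z.\tag{3}$$
If all vertices are parity vertices and $z\ne0$, the identity of $F$ has no lift to $G_z$, because its parity equations sum to $0=1$.

A *flip* between parity vertices $z,z'$ is an edge set $Z$ that contains all or none of the edges at each equality vertex, and has degree $1[x=z]+1[x=z']$ modulo two at each parity vertex $x$. Adding the indicator of $Z$ is an isomorphism $G_z\to G_{z'}$ that preserves projections. It fixes every node over a vertex not incident to $Z$.

A weighting $c:E(F)\to\mathbb R_{\ge0}$ is *balanced* if it is constant around each equality vertex, and $c(e)\le\sum_{e'\in E(x)\setminus\{e\}}c(e')$ for every parity vertex $x$ and every $e\in E(x)$. Write $c[x]=\max_{e\in E(x)}c(e)$.

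### B.2 Proofs

#### Theorem 4.1

**Theorem B.1 (exact expressive power).** *Let $1\le m\le\infty$.*

*(a) Plain graphs satisfy $G\equiv_{k,m}G'$ if and only if $\hom(P,G)=\hom(P,G')$ for all $P\in\mathcal F_{k,m}$.*

*(b) If $F\in\mathcal F_{k,m}$, then on every finite set of plain graphs some $(k,m)$-HOD-GNN outputs $\hom(F,\cdot)$.*

*(c) If $F\notin\mathcal F_{k,m}$, there are plain graphs $G\equiv_{k,m}G'$ with $\hom(F,G)\ne\hom(F,G')$.*

The proof has five steps. In the lemmas, $m$ is finite.

**Step 1: derivatives are tree counts.**

**Lemma B.2.** *(a) On a finite set of graphs, every entry of $D$ of order $r$ agrees with an element of $W_r$.*

*(b) Let $\Omega$ be a class of graphs with bounded degree and finitely many feature vectors. Given finitely many trees $R$ with at most $m$ marks each, there is a base MPNN with $k$ zero padding channels such that, on $\Omega$, each $f_R$ is a fixed multiple of an entry of $D$.*

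*Proof.* (a) Induct on the layers. The input features lie in $W_0$. Their first derivatives are $0$ or $1[v=u_j]\in W_1$, and their higher derivatives vanish. Neighbor summation preserves the claim by (2).

By the chain rule, an order-$r$ derivative of an update is a sum of products. Each product consists of a derivative of the MLP at the unperturbed input, together with derivatives of that input whose orders sum to $r$. The first factor agrees with an element of $W_0$ by (I1). Now apply (2).

(b) Let $Y_{v,j}$ denote the padding channels. For each node $a$ of $R$, define recursively
$$p_a(v)=g_a(X_v)\prod_{\text{marks }(a,j)}Y_{v,j}\prod_{a'\text{ child of }a}\ \sum_{w\in N(v)}p_{a'}(w).\tag{4}$$
An MPNN with polynomial updates computes these quantities for all the given trees. Expanding,
$$p_{\rm root}(v)=\sum_{\varphi(\mathrm{root})=v}\ \prod_a g_a(X_{\varphi(a)})\prod_{\text{marks }(a,j)}Y_{\varphi(a),j}.$$
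Suppose $R$ has $\alpha_j$ marks of type $j$. Differentiating $\alpha_j$ times in $Y_{u_j,j}$, for each $j$, gives $\alpha_1!\cdots\alpha_k!\,f_R(G;v,\mathbf u)$. This also holds when $\mathbf u$ has repeated entries.

At $Y=0$, each update receives only finitely many inputs on $\Omega$. By (I2), replace it by an MLP with the same derivatives up to order $m$ at those inputs. By the chain rule, $D$ is unchanged. ∎

**Step 2: the encoder glues trees into patterns.**

**Lemma B.3.** *On a finite set of plain graphs:*

*(a) every output coordinate of a $(k,m)$-HOD-GNN equals $\sum_{v_0,\dots,v_k}t$ for some $t\in\mathcal A$;*

*(b) every $t\in\mathcal A$ that does not depend on $v_0,\dots,v_k$ is the output of some such model.*

*Proof.* (a) Regard a tensor with fewer than $k+1$ indices as a function that ignores the other variables. We show that every tensor in the forward pass is the restriction of an element of $\mathcal A$. By (I1), these restrictions are closed under pointwise maps, including division by $n=\sum_{v_0}1$.

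For $h^{(T)}$ and $D$, use Lemma B.2(a). By the chain rule, $D^{\rm out}[\mathbf u]$ is a pointwise function of $\sum_vD[v,\mathbf u]$.

Equivariant linear maps are spanned by maps indexed by partitions of the input and output indices [18]. In the basis that imposes equality within each block, such a map multiplies by equality indicators, sums over some indices, renames the others, and multiplies by equality indicators again. Biases are spanned by products of equality indicators. So IGN layers preserve the claim.

A downstream update is a pointwise function of $h_{v_0}$ and the counts $\sum_{v_1}A_{v_0v_1}1[h_{v_1}=\xi]$, where $\xi$ ranges over the finitely many values that occur. The readout is treated in the same way. Finally, take $t=\Phi/n^{k+1}$.

(b) The function $t$ is built from finitely many $f_R$, which Lemma B.2(b) supplies. Permutations and summations are equivariant linear maps. By (I2), a pointwise MLP computes products and copies channels exactly on the finitely many values that occur. Thus $U^{\rm node}$ can write $t/n$ at every node, and the downstream network sums these values. ∎

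**Lemma B.4.** *(a) For $t\in\mathcal A$, the function $\sum_{v_0,\dots,v_k}t$ is a linear combination of functions $\hom(P,\cdot)$ with $P\in\mathcal F_{k,m}$.*

*(b) If $P\in\mathcal F_{k,m}$, then $\hom(P,\cdot)\in\mathcal A$.*

*Proof.* (a) A *labelled pattern* is a graph $P$ with a core $S$ and vertices $s_0,\dots,s_k\in S$, possibly repeated, such that the torso still has treewidth at most $k$ after the $s_i$ are made a clique. Its function counts the homomorphisms with $s_i\mapsto v_i$. It suffices to show that the span of these functions contains $\mathcal A$.

*Generators.* Given $R$, identify all nodes with mark $j$ to a vertex $s_j$, adding an isolated $s_j$ if there are none. Let $s_0$ be the root. If a loop arises, then $f_R=0$. Otherwise merge parallel edges and put $S=\{s_0,\dots,s_k\}$. A component outside $S$ is a subtree of $R$. One of its outgoing edges leads towards the root, and the others lead to marked nodes, of which there are at most $m$. So it is a twig.

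*Products.* Identifying two labelled vertices either creates a loop, giving the zero function, or produces a labelled pattern. Indeed, it contracts an edge of the augmented torso, and twigs remain twigs. To multiply two functions, make such identifications until the same labels coincide in both patterns, and then glue along the labels. The new augmented torso is a clique-sum of the old ones, so it has treewidth at most $k$.

*Permutations and sums.* Permutations only rename labels. To sum over $v_i$, move label $i$ to a new isolated core vertex. In the augmented torso this vertex is attached to a clique of size at most $k$, so the treewidth stays at most $k$.

(b) Let $S$ be a core. Then $\hom(P,G)$ is a sum, over maps $\psi:S\to V$, of a product of factors. There is an adjacency factor for each edge of $P[S]$, and for each twig $C$ a factor counting the extensions of $\psi$ to $C$.

If $\delta(C)=\emptyset$, the factor of $C$ is an unmarked tree count summed over its root. Otherwise choose $aw\in\delta(C)$, with $a\in C$, so that all other outgoing edges end in $s_1,\dots,s_r\in N(C)$, where $r\le k$. Attach a new root to $a$. Replace each other outgoing edge $a's_j$ by a leaf at $a'$ with mark $j$. The resulting tree $R$ has at most $m$ marks, and the factor is $f_R$ evaluated at $v=\psi(w)$ and $u_j=\psi(s_j)$.

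Each factor depends on a clique of the torso. Assign it to a bag containing that clique, in a rooted tree decomposition of width at most $k$. Working upwards, multiply the factors of each bag with the results from its children, and sum over the variables absent from its parent. Each step uses at most $k+1$ variables and only operations that preserve $\mathcal A$. ∎

Lemmas B.3 and B.4 prove parts (a) and (b) of the theorem for finite $m$. Taking unions over $m$ proves them for $m=\infty$.

**Step 3: few pins cannot detect a twist.**

**Lemma B.5.** *Let $c$ be a balanced weighting of a network, let $z$ be a parity vertex, and put $M=\sum_{e\in E(z)}c(e)$. Let $\mathbf v=(v_0,\dots,v_k)$ lie over vertices $x_0,\dots,x_k$ different from $z$. If*
$$c[x_0]+m\max_{j\ge1}c[x_j]<M,$$
*then $f_R(G_0;\mathbf v)=f_R(G_z;\mathbf v)$ for every $R$ with at most $m$ marks.*

*Proof.* Call the root and the marked nodes *pinned*. Fix a homomorphism $\varphi:R\to F$ that sends the root to $x_0$ and every node with mark $j$ to $x_j$. A *zero lift* is a lift to $G_z$ that gives every pinned node the zero vector. Adding a zero lift is a bijection from the lifts to $G_0$ onto the lifts to $G_z$, and it does not move pinned nodes. So it suffices to show that every such $\varphi$ has a zero lift.

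The *cost* $\kappa(a)$ of a node $a$ is the sum of $c[\varphi(p)]$ over the pinned nodes $p$ in its subtree. All costs are less than $M$. Let $L_a$ be the set of vectors that zero lifts of this subtree assign to $a$. We prove by induction that $L_a\neq\emptyset$ and that, for each $e\in E(\varphi(a))$:

1. if $s(e)$ is the same for all $s\in L_a$, then $\kappa(a)\ge c(e)$;
2. if $s(e)=1$ for all $s\in L_a$, then $\kappa(a)\ge M-c(e)$.

Put $x=\varphi(a)$. A child $a'$ *forces* the edge $e=x\varphi(a')$ to the value $\gamma$ if $s(e)=\gamma$ throughout $L_{a'}$. Other children impose no constraint. So $L_a$ consists of the admissible vectors at $a$ that obey all forced values.

Two children cannot force one edge to different values, since their costs would sum to at least $c(e)+(M-c(e))=M$. At an equality vertex the same holds for any two edges, because their weights agree. There are now three cases.

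*The node $a$ is pinned.* A child forcing $e$ to $1$ would give $\kappa(a)\ge c[x]+M-c(e)\ge M$. Hence $L_a=\{0\}$. Claim 1 holds because $\kappa(a)\ge c[x]$, and claim 2 is vacuous.

*The node $a$ is unpinned and $x$ is an equality vertex.* Then $L_a\ne\emptyset$. A coordinate is constant on $L_a$ only if some child forces that value, so both claims are inherited.

*The node $a$ is unpinned and $x$ is a parity vertex.* For forced edges the claims are inherited. Suppose that all edges of $E(x)\setminus\{e\}$ are forced, and let $\gamma$ be the value that parity then prescribes for $e$. Let $K$ be the total cost of the children forcing these edges. Then
$$K\ge\sum_{e'\ne e}c(e')\ge c(e).$$
If $\gamma=1$, then also $K\ge M-c(e)$. For $x=z$ this is the first inequality above. For $x\ne z$, some edge $e''\neq e$ is forced to $1$, and balance at $e''$ gives
$$K\ge M-c(e'')+\sum_{e'\ne e,e''}c(e')\ge M-c(e).$$
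A further child forcing $e$ to $1-\gamma$ would therefore bring the cost to at least $M$. So the forced values are consistent with parity, and $L_a\ne\emptyset$. An unforced coordinate $e$ is constant on $L_a$ only when all other edges are forced, and then the bounds on $K$ give both claims.

Nonemptiness at the root provides the zero lift. ∎

**Lemma B.6.** *Suppose that each set $B$ of at most $k+1$ vertices of a network is assigned a parity vertex $\zeta(B)\notin B$, such that:*

*(E1) $f_R(G_0;\mathbf v)=f_R(G_{\zeta(B)};\mathbf v)$ whenever $R$ has at most $m$ marks and $B$ is the set of projections of $\mathbf v$;*

*(E2) for all $B,B'$, some flip between $\zeta(B)$ and $\zeta(B')$ has no edge incident to $B\cap B'$.*

*Then $G_0\equiv_{k,m}G_{\zeta(B)}$ for every $B$.*

*Proof.* We extend the identity in (E1) to all $t\in\mathcal A$ by induction. Linear combinations, products and permutations preserve it.

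Consider summation over $v_0$. Let $\mathbf v$ lie over $x_0,\dots,x_k$, let $B=\{x_0,\dots,x_k\}$, and put $B_y=\{y,x_1,\dots,x_k\}$. By induction, the sum of $t(\,\cdot\,;w,v_1,\dots,v_k)$ over the nodes $w$ over $y$ is the same in $G_0$ and $G_{\zeta(B_y)}$. By (E2), some isomorphism $G_{\zeta(B_y)}\to G_{\zeta(B)}$ preserves projections and fixes $v_1,\dots,v_k$. So the sum is also the same in $G_{\zeta(B)}$. Summing over $y$ completes the induction.

Now apply the identity to $t=\hom(P,\cdot)$, using Lemma B.4(b), and conclude by Theorem B.1(a). ∎

**Step 4: a graph without a core has a haven.**

Two vertex sets *touch* if they intersect or are joined by an edge. A *$(k,m)$-haven* assigns to each set $B$ of at most $k+1$ vertices a component $\beta(B)$ of $F-B$. No $\beta(B)$ may be a twig, and any two must touch.

**Lemma B.7.** *Let $F$ have minimum degree at least two, and let $C$ be a nonempty connected subset of a twig $C'$. Then $|\delta(C)|\le|\delta(C')|$. If moreover $|N(C)|\le k+1$, then $C$ is a twig.*

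*Proof.* Each component $Q$ of $F[C'\setminus C]$ is a tree joined to $C$ by exactly one edge. Counting degrees gives $|\delta(Q)|\ge2|Q|-2(|Q|-1)=2$, so $Q$ also has an edge leaving $C'$. This proves the inequality.

If $C\ne C'$, some $w\in N(C)\cap C'$ receives exactly one edge from $C$. The remaining outgoing edges end in $N(C)\setminus\{w\}$, which has at most $k$ vertices. ∎

**Lemma B.8.** *If $F\notin\mathcal F_{k,m}$ has minimum degree at least two, then $F$ has a $(k,m)$-haven.*

*Proof.* Call a set *narrow* if its torso has treewidth at most $k$.

*Claim.* Let $S_1,S_2$ be narrow, and let $C_i$ be a component of $F-S_i$. Suppose $C_1$ and $C_2$ do not touch. Then there is a narrow set $S$ such that each component of $F-S$ is contained, for some $i$, in a component of $F-S_i$ other than $C_i$.

Apply Menger's theorem in $F-(C_1\cup C_2)$. It gives a set $Z$ meeting all paths from $N(C_1)$ to $N(C_2)$, and disjoint such paths $P_x$, $x\in Z$, with $V(P_x)\cap Z=\{x\}$. Let $Y_1$ be the component of $F-Z$ containing $C_1$, and let $Y_2=V(F)\setminus(Z\cup Y_1)$. Then $C_2\subseteq Y_2$. Put
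$$S=Z\cup(S_1\cap Y_2)\cup(S_2\cap Y_1).$$
A component of $F-S$ inside $Y_2$ avoids both $S_1$ and $C_1$, and the symmetric statement holds for $Y_1$. It remains to show that $S$ is narrow.

Let $J_1$ be the torso of $S$ restricted to $Z\cup(S_1\cap Y_2)$, with $Z$ made a clique. We show that $J_1$ is a minor of the torso of $S_1$. Represent each $s\in S_1\cap Y_2$ by itself. Represent $x\in Z$ by $Q_x\cap S_1$, where $Q_x\subseteq Y_1\cup\{x\}$ is the segment of $P_x$ from its start in $N(C_1)$ to $x$. These sets are disjoint, nonempty and connected in the torso of $S_1$. Those representing $Z$ are pairwise adjacent, because $N(C_1)$ is a clique of that torso.

Every other edge of $J_1$ comes from a path with inner vertices in $Y_2\setminus S_1$. If this path ends at $x\in Z$, extend it along $Q_x$ until it first meets $S_1$. In either case it gives the required edge of the torso of $S_1$.

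Thus $J_1$ has treewidth at most $k$, and so does the symmetrically defined $J_2$. The torso of $S$ is a subgraph of their clique-sum along $Z$. This proves the claim.

Let $\mathcal P$ be the family of nonempty connected sets with at most $k+1$ neighbors. If $S$ is narrow, every component of $F-S$ belongs to $\mathcal P$, since its neighborhood is a clique of the torso. Consider subfamilies $\mathcal B\subseteq\mathcal P$ that

- contain no twig,
- are closed under supersets within $\mathcal P$, and
- contain a component of $F-S$ for every narrow $S$.

The family of all non-twigs in $\mathcal P$ qualifies, by Lemma B.7 and because $F$ has no core. Choose a minimal such $\mathcal B$.

Suppose $C_1,C_2\in\mathcal B$ do not touch. We may take both to be inclusion-minimal in $\mathcal B$. Then $\mathcal B\setminus\{C_i\}$ still has the first two properties. So there is a narrow $S_i$ such that $C_i$ is the only component of $F-S_i$ in $\mathcal B$.

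Take $S$ from the claim. Some component of $F-S$ lies in $\mathcal B$. By closure under supersets, so does a component of some $F-S_i$ other than $C_i$, a contradiction. Hence the members of $\mathcal B$ touch pairwise.

Every set $B$ of size at most $k+1$ is narrow, so we can choose $\beta(B)\in\mathcal B$. ∎

**Step 5: a haven gives an indistinguishable pair.**

**Lemma B.9.** *If a network $F$ has only parity vertices and has a $(k,m)$-haven, then $G_0\equiv_{k,m}G_z$ for all $z\in V(F)$.*

*Proof.* Every path is a flip between its ends, so all $G_z$ with $z\in V(F)$ are isomorphic. Choose $\zeta(B)\in\beta(B)$. The set $\beta(B)\cup\beta(B')$ is connected and avoids $B\cap B'$, which gives (E2).

For (E1), let $\mathbf v$ lie over $x_0,\dots,x_k$. Put $U=\{x_1,\dots,x_k\}$, $B=U\cup\{x_0\}$ and $C=\beta(B)$. Flips inside $C$ fix $\mathbf v$, so it suffices to apply Lemma B.5 at any $z\in C$.

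Suppose first that a cycle of $F-U$ meets $C$. Give its edges weight $1$ and all other edges weight $0$, and choose $z\in C$ on the cycle. This weighting is balanced, and $c[x_0]+m\cdot0\le1<2=M$.

Otherwise $F[C]$ is a tree, and at most one edge of $\delta(C)$ ends outside $U$. Since $C$ is not a twig, $|\delta(C)|\ge m+2$. Give each vertex of $C$ a mass equal to its number of outgoing edges. Root $F[C]$ at a centroid $z$, so that each component of $F[C]-z$ has mass at most $|\delta(C)|/2$. Weight each edge of $F[C]$ by the mass below it, and give every other edge of $F$ weight $1$. This weighting is balanced:

- At a vertex of $C\setminus\{z\}$, the parent edge weighs as much as all other edges together.
- At $z$, the total weight is $M=|\delta(C)|$, and each edge weighs at most $M/2$.
- Outside $C$, every vertex has at least two edges, all of weight $1$.

Finally, $c[x_j]=1$ for all $j$, and $1+m<M$. So (E1) holds, and Lemma B.6 applies. ∎

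*Proof of Theorem B.1(c).* The class $\mathcal F_{k,m}$ contains all trees and is closed under disjoint unions and taking components. It is also closed under adding a leaf: the leaf joins the twig of its neighbor, or forms a new twig if that neighbor is in the core.

Hence some component $F_1$ of $F$ reduces, by repeatedly deleting leaves, to a connected graph $F'\notin\mathcal F_{k,m}$ of minimum degree at least two. Regard $F'$ as a network of parity vertices. Lemmas B.8 and B.9 give $G_0\equiv_{k,m}G_z$. For $m=\infty$, apply them at every finite order, noting that the pair does not depend on the order.

Folding the deleted trees onto edges gives a retraction $F_1\to F'$. It has no lift to $G_z$, so $\hom(F_1,G_0)>\hom(F_1,G_z)$ by (3).

Add a disjoint clique on $|V(F)|$ nodes to both graphs. Counts from connected patterns are additive, so the graphs remain equivalent by part (a). Every component of $F$ now has positive counts in both graphs. By (3), its count in the first is at least its count in the second, strictly so for $F_1$. Multiplying over the components proves (c). ∎

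#### Theorem 4.2

**Lemma B.10.** *Suppose $f(G;v,\mathbf u)=f(G';v',\mathbf u')$ for all $f\in W_m$. Then $H[v,\mathbf u]=H[v',\mathbf u']$ for every $k$-OSAN of base depth $T$, provided that either*

*(i) both graphs have maximum degree at most $\Delta$, where $\Delta\ge1$, and $m\ge\Delta^T$; or*

*(ii) both graphs have at most $n$ nodes, and $m\ge2^n$.*

*In case (i), agreement on a finite subset of $W_{\Delta^T}$, independent of the graphs, suffices.*

*Proof.* (i) We construct a finite vector $\theta_t$ of elements of $W_{\Delta^t}$ that determines the state after $t$ layers. Let $\theta_0$ list the input features and the marks $1[v=u_j]$.

A multiset of at most $\Delta$ vectors is determined by its sums of monomials of degrees $0,\dots,\Delta$. To see this, project two such multisets by a linear form that is injective on their union, and apply Newton's identities. So let $\theta_{t+1}$ consist of $\theta_t$ and all $A\mu(\theta_t)$, for monomials $\mu$ of degree at most $\Delta$. By (2), its entries lie in $W_{\Delta^{t+1}}$.

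(ii) Let $K$ and $K'$ be the components of $v$ and $v'$. With $\mathbf u,\mathbf u'$ fixed, each $W_r$ induces a space $\overline W_r$ of functions on $K\sqcup K'$.

Let $r\le2^{n-1}$, and suppose $g\in\overline W_r$ vanishes on $K$. Then $(I+A)^n(g^2)\in\overline W_{2r}$ vanishes at $v$, and hence at $v'$. Its value at $v'$ is a combination of all $g(w)^2$, $w\in K'$, with positive coefficients. So $g=0$. Restriction to $K$ is therefore injective, and $\dim\overline W_r\le n$.

If $\dim\overline W_1=1$, then $\overline W_1$ is the algebra of constants. Otherwise the $n$ nested spaces $\overline W_1,\overline W_2,\overline W_4,\dots,\overline W_{2^{n-1}}$ have dimensions in $\{2,\dots,n\}$, so two consecutive ones coincide. In both cases, (2) shows that some $\overline W_r$ with $1\le r\le m$ is a unital algebra closed under $A$.

This algebra contains the features and the marks. If it contains the coordinates of one MPNN layer, then by (I1) it contains the indicators of their values. It then contains the neighbor counts of those values, and hence the coordinates of the next layer. So it contains the coordinates of $H$. All its elements agree at $v$ and $v'$. ∎

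**Theorem B.11 (exact simulation).** *Let $\Psi$ be a $k$-OSAN of base depth $T$, and let $\Delta\ge1$.*

*(a) Let $\Omega$ be a finite set of graphs with arbitrary features, at most $n$ nodes each, and maximum degree at most $\Delta$. Some $(k,\min\{2^n,\Delta^T\})$-HOD-GNN equals $\Psi$ on $\Omega$.*

*(b) Suppose $\mathrm{AGG}$ is summation, and let $\Sigma\subset\mathbb R^d$ be finite. Some $(k,\Delta^T)$-HOD-GNN equals $\Psi$ on all graphs with maximum degree at most $\Delta$ and features in $\Sigma$.*

*Proof.* (a) There are finitely many triples $(G,v,\mathbf u)$. By Lemma B.10, finitely many tree counts of the stated order determine $H[v,\mathbf u]$ on them. Lemma B.2(b) places these counts in $D$.

By (I2), a pointwise MLP converts $D[v,\mathbf u]$ into a one-hot encoding of $H[v,\mathbf u]$. Summing over $\mathbf u$ records the multiset passed to $\mathrm{AGG}$, and a second MLP returns $h^{\rm sub}_v$. These operations form a $(k+1)$-IGN. Use the downstream network of $\Psi$, ignoring the other coordinates of $h^{\rm der}$.

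(b) The finite family from Lemma B.10(i) takes finitely many values on the whole class, and Lemma B.2(b) applies to this class. So a pointwise MLP recovers $H[v,\mathbf u]$ from $D[v,\mathbf u]$. Sum over $\mathbf u$ and use the downstream network of $\Psi$. ∎

#### Theorem 4.3

**Theorem B.12 (exponential order is necessary).** *For all $k,L\ge1$ there are plain graphs $G\equiv_{k,3^L}G'$ that a $k$-OSAN of base depth $O(kL)$ separates. Both have maximum degree at most $2^{k-1}+6$, and both have*
$$n=48L+(k+2)2^k+9(k+1)(k+2)$$
*nodes.*

*Proof.* **Step 1: the network.** A *wire* of length $\ell$ has equality vertices $p_0,\dots,p_\ell$ and parity vertices $q_1,\dots,q_\ell$. For each $s$, join $p_{s-1}$ to $q_s$ by three paths of length two, whose middle vertices are equality vertices. Join $q_s$ to $p_s$ by an edge. Since $\gamma+\gamma+\gamma=\gamma$ in $\mathbb F_2$, a wire copies a bit.

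Take parity vertices $b_1,\dots,b_{k+2}$, called *hubs*. For all $i<j$, add a wire directed from $i$ to $j$, attached by the edges $b_ip_0$ and $p_\ell b_j$. The wires $(1,k+1)$, $(1,k+2)$ and $(k+1,k+2)$ are *long* and have length $L+1$. All others have length $1$. Let $G=G_0$ and $G'=G_{b_{k+2}}$.

Each hub contributes $2^k$ nodes, and a wire of length $\ell$ contributes $2+16\ell$. This gives the stated $n$. Nodes over hubs have degree $k+1$, and all other nodes have degree at most $\max\{7,2^{k-1}+4\}$.

**Step 2: indistinguishability.** Partition the network into one *region* for each hub. On the wire $(i,j)$, assign $p_0$, the first three middle vertices and $q_1$ to the region of $b_i$. Assign the rest of the wire to the region of $b_j$.

For $|B|\le k+1$, let $\zeta(B)$ be a hub whose region avoids $B$. All edges of the wire $(i,j)$, including its two attachments, form a flip between $b_i$ and $b_j$ that meets only their regions. This gives (E2).

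For (E1), let $\zeta(B)=b_i$. Choose two wires at $b_i$, each of which is outgoing or long. This is possible because a hub with $i\le k$ has at least two outgoing wires, while $b_{k+1}$ and $b_{k+2}$ each meet two long wires. Define weights as follows.

- On a chosen outgoing wire, give weight $3^L$ to $b_ip_0$ and to the six edges between $p_0$ and $q_1$.
- On a chosen incoming wire, for $s=1,\dots,L+1$, give weight $3^{s-1}$ to all edges at $p_s$ and at the middle vertices immediately following $p_s$.
- Give all other edges weight $1$.

Weights are constant around each equality vertex. At each $q_s$, three edges have a common weight, and the fourth has at most three times that weight. At $b_i$, two edges have the maximum weight $3^L$. The other hubs have only unit weights. So the weighting is balanced, with $M\ge2\cdot3^L$ at $b_i$.

Every vertex $x$ outside the region of $b_i$ has $c[x]=1$. Since $1+3^L<2\cdot3^L$, Lemma B.5 gives (E1) for $m=3^L$. Lemma B.6 yields $G\equiv_{k,3^L}G'$.

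**Step 3: a separating apex forest.** *Unroll* a wire into a tree rooted at a copy of $p_\ell$. Each copy of $p_s$ with $s\ge1$ has one child, a copy of $q_s$. Its three children are copies of the three middle vertices, and each of these has its own copy of $p_{s-1}$ as a child. In any lift, if all leaves carry the same bit, then so does the root.

Build a graph $P$ from single copies of $b_1,\dots,b_k,b_{k+2}$ as follows.

1. For each wire $(i,j)$ between these hubs, add an unrolled copy. Join its root to $b_j$ and all its leaves to $b_i$.
2. Add an unrolled copy of the wire $(k+1,k+2)$. Join its root to $b_{k+2}$, and join each leaf to its own copy of $b_{k+1}$.
3. Give each copy of $b_{k+1}$ its own unrolled wires from $b_1,\dots,b_k$, attached as in item 1.

The graph $P$ is connected, and $P-\{b_1,\dots,b_k\}$ is a forest whose paths have length $O(L)$.

Suppose the natural projection of $P$ had a lift to $G'$. All copies of $b_{k+1}$ would receive the same $k$ incoming bits, so by parity they would carry the same vector. The two hubs of every wire would then agree on its bit. Summing the $k+2$ hub equations would give $0=1$. By (3), $\hom(P,G)>\hom(P,G')$.

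**Step 4: a separating $k$-OSAN.** Extend the forest to a spanning tree of $P$, and root it anywhere. Give $b_j$ the mark $j$, for $j\le k$. Every non-tree edge has the form $ab_j$ with $j\le k$. Replace it by a leaf at $a$ with mark $j$.

The resulting tree $R$ has height $O(kL)$, and $\hom(P,\cdot)=\sum_{v,\mathbf u}f_R(\,\cdot\,;v,\mathbf u)$. Recursion (4) with $Y=e^{\mathbf u}$ computes $f_R$. So a $k$-OSAN of base depth $O(kL)$ with sum aggregation outputs $\hom(P,\cdot)$. By (I2), its updates can be taken to be MLPs on $\{G,G'\}$. ∎

#### Corollary 4.4

*Proof.* By Theorem B.1, all four parts can be read off from homomorphism counts. We also use the following result of Neuen [12, Lemma 4.4 and Theorems 4.2, 5.1]. If a network has only parity vertices and has treewidth greater than $k$, then $G_0$ and $G_z$ are $k$-FWL-equivalent.

(a) Let $m<k$, let $S$ be a core of $F$, and let $C$ be a component of $F-S$. Then $|\delta(C)|\le m+1\le k$. Move one vertex of $C$ into $S$, choosing one incident to $\delta(C)$ if $\delta(C)\neq\emptyset$.

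The torso gains a vertex attached to a subset of the clique $N(C)$, which has size at most $k$. So its treewidth stays at most $k$. Each new component has at most $\max\{1,|\delta(C)|\}$ outgoing edges and is therefore a twig. Repeating this shows that $F$ has treewidth at most $k$. Thus $\mathcal F_{k,m}$ is exactly the class of graphs of treewidth at most $k$.

(b) The clique $K_{k+2}$ belongs to $\mathcal F_{k,k}$, with a single vertex as its twig. Neuen's result and (3) give the first assertion.

For $m>k$, construct $F$ from a clique $B=\{b_0,\dots,b_k\}$ and $m+1$ disjoint paths, each on $m-k+1$ vertices. Join the first vertex of each path to all of $B$, and its other vertices to $b_1$. Each path has $m+1$ outgoing edges, exactly one of which ends at $b_0$. So $F\in\mathcal F_{k,m}$.

Suppose $F$ had a core $S$ of order $m-1$. Since $F$ has minimum degree at least two, Lemma B.7 shows that every vertex of a twig has degree at most $m$. Hence $B\subseteq S$. No path meets $S$, since its first vertex in $S$ would form a $K_{k+2}$ with $B$ in the torso. So each path is a component of $F-S$ with $m+1$ outgoing edges, a contradiction. Now apply Theorem B.1(b) and (c).

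(c) Take a clique $B$ on $k+1$ vertices. For each $b\in B$, add a vertex $q_b$ adjacent to all of $B$, and a vertex $q_b'$ adjacent to $q_b$ and $b$. The resulting graph $F$ lies in $\mathcal F_{k,k+1}$, with core $B$. It is 2-connected, contains $K_{k+2}$, and has $k+1$ disjoint triangles.

Regard $F$ as a network of parity vertices, and fix a vertex $z_0$. Order $k+1$ separates $G_0$ from $G_{z_0}$ by (3), while $k$-FWL does not by Neuen's result.

Consider any $k$-OSAN. Let $v\in V(G_0)$ and $v'\in V(G_{z_0})$ lie over the same vertex $x_0$. For each tuple $(x_1,\dots,x_k)$, choose a triangle avoiding it and a vertex $z\ne x_0$ on this triangle. A path gives an isomorphism $\theta:G_{z_0}\to G_z$. Any two edges at $x_0$ lie on a common cycle, so after further flips along cycles we may assume $\theta(v')=v$.

Apply Lemma B.5 with weight $1$ on the triangle and $0$ elsewhere. For every $\mathbf u$ over $(x_1,\dots,x_k)$, all tree counts at $(v,\mathbf u)$ agree in $G_0$ and $G_z$. By Lemma B.10, $H[v,\mathbf u]$ in $G_0$ equals $H[v',\theta^{-1}\mathbf u]$ in $G_{z_0}$. Combining these bijections over all $(x_1,\dots,x_k)$ gives $h^{\rm sub}_v=h^{\rm sub}_{v'}$.

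So $h^{\rm sub}$ is the same function of the projection in both graphs. In both, $2^{\deg x-1}$ nodes lie over each $x$, and each of them has $2^{\deg y-2}$ neighbors over each $y\in N(x)$. The downstream MPNN therefore returns the same output.

(d) Every graph in $\mathcal F_{k,\infty}$ has treewidth at most $k+1$. To see this, start from a tree decomposition of the torso of a core. Twigs without outgoing edges are tree components. For any other twig $C$, choose an outgoing edge $aw$ such that all the others end in a set $U\subseteq N(C)$ of size at most $k$. Decompose the tree $F[C]+aw$ into bags of size two, and add $U$ to every bag. Link the bag $U\cup\{a,w\}$ to a torso bag containing $N(C)$. This gives width at most $k+1$, so $(k+1)$-FWL is at least as strong as $(k,\infty)$-HOD-GNN.

For strictness, take a clique $K$ on $k+2$ vertices. For each edge $xy$, add a vertex $w_{xy}$ adjacent to $x$ and $y$. This graph $F$ has treewidth $k+1$. For $|B|\le k+1$, let $\beta(B)$ be the component of $F-B$ containing $K\setminus B$. These components touch pairwise.

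If $\beta(B)$ contains no triangle, then either $B=K\setminus\{x\}$ or $B=(K\setminus\{x,y\})\cup\{w_{xy}\}$. In both cases, each of the $k+1$ vertices of $B$ receives at least two edges from $\beta(B)$. So $\beta(B)$ is never a twig, and $\beta$ is a $(k,m)$-haven for every $m$.

Lemma B.9 gives $G_0\equiv_{k,\infty}G_z$. By (3), $\hom(F,G_0)>\hom(F,G_z)$, so $(k+1)$-FWL separates this pair. ∎
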